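# Minimax Variance Estimation for a Change-point Model with a Rough Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Niu and Xiao showed that the noise variance can be estimated without bias when the mean is piecewise constant with segments of length at least $L\ge2$. We add to their circular model a periodic $\alpha$-Hölder trend, $0<\alpha\le1/2$, or an arbitrary perturbation of size $n^{-\alpha}$. Even for Gaussian noise, every estimator then has worst-case root mean squared error at least of order
$$n^{-1/2}+n^{-2\alpha}+L^{-1}n^{-(1+4\alpha)/6}.$$
When the model class is known and the noise has a bounded fourth moment, this order is attained for $L\ge6$ with arbitrary jumps and for $L\ge3$ with bounded jumps. For $L=2$ and bounded jumps it is attained under Gaussian noise. If instead the noise law is unknown, with a bounded eighth moment, and $1/4\le\alpha<1/2$, the minimax rate in this last case is the slower $n^{-(1+8\alpha)/10}$.

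## 1 Introduction

This paper asks how well the noise variance can be estimated when the mean has frequent change points and is only approximately constant between them. We prove lower bounds for all estimators and construct estimators that attain them up to constant factors. The bounds contain a term that neither the change points nor the approximation error would cause alone.

Many segmentation procedures need a variance estimate before any change point is located. Hao, Niu and Xiao [4] supply one under a very weak condition. If all constant segments have length at least two, a quadratic statistic is exactly unbiased, and it is root-$n$ consistent when the jumps are bounded. They also develop a minimax theory among equivariant unbiased quadratic estimators. Liu et al. [6] extend the approach to tests of serial correlation. Both papers take the mean to be exactly piecewise constant.

Difference-based estimation originated in more flexible models. For an $\alpha$-Hölder mean without jumps, the estimator of Rice [10] has error of order $n^{-1/2}+n^{-2\alpha}$, which Wang, Brown, Cai and Levine [13] proved optimal; see [11] for random designs. Müller and Stadtmüller [8], on whose estimator [4] builds, allow both a smooth function and a few jumps. Tecuapetla-Gómez and Munk [12] treat piecewise Hölder means, and Levine and Tecuapetla-Gómez [5] treat a Lipschitz trend plus a step function; see also [2]. The root-$n$ results of [5, 12] cover dependent errors, which we do not consider, but require $o(\sqrt n)$ jumps. We know of no earlier lower bound that reflects the interaction of trend and jumps.

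Since a trend with $\alpha\ge1/4$ is harmless, and so are bounded jumps at distance two, one might hope to allow both. This is impossible, for the following reason. An observation at the border of two segments may belong to either, so an uncertain change point acts as additional two-point noise. A small overshoot at the border changes the variance of this noise to first order. Overshoots at many weak change points can imitate a change in $\sigma^2$ exactly in all second moments.

Our contributions are as follows. First, we turn this observation into a lower bound for all estimators, uniform in $L$. Second, we give an explicit equivariant estimator that attains it for $L\ge6$, with arbitrary jumps and a bounded fourth moment. For example, when $\alpha=1/4$, the root-$n$ rate is attainable exactly when $L\gtrsim n^{1/6}$, which permits of order $n^{5/6}$ change points. Third, for bounded jumps we show that the same rate holds down to $L=3$. At $L=2$, the broadest class in [4], it holds for Gaussian noise, but an unknown noise law changes the exponent when $1/4\le\alpha<1/2$. We find that exponent under a bounded eighth moment.

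## 2 Variance estimation

### 2.1 Existing variance estimators

We observe
$$X_i=\theta_i+f_i+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
where the $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2$. As in [4], indices are read modulo $n$, and an estimator is *equivariant* if cyclic shifts of the data leave it unchanged. Write
$$\Delta_i=\theta_{i+1}-\theta_i,\qquad D_i=X_{i+1}-X_i,\qquad \delta_i=\mathrm ED_i .$$
We call the pair $(i,i+1)$ *edge* $i$. The class $\Theta_L$ consists of those $\theta$ whose jumps, the edges with $\Delta_i\neq0$, are at least $L$ apart.

Let $Y_k=(2n)^{-1}\sum_i(X_{i+k}-X_i)^2$. For $f=0$, Theorem 2.2 of [4] identifies the equivariant unbiased quadratic estimators over $\Theta_L$ as
$$\mathcal Q_L=\Big\{\sum_{k=1}^Lc_kY_k:\ \sum_kc_k=1,\ \sum_kkc_k=0\Big\}.$$
The simplest is $2Y_1-Y_2=-n^{-1}\sum_iD_iD_{i+1}$. Its bias $-n^{-1}\sum_i\delta_i\delta_{i+1}$ is of first order in $f$, and no choice of coefficients avoids this.

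**Proposition 2.1.** *Let $n\ge2L+2$ and $B,\eta>0$. Every estimator in $\mathcal Q_L$ has absolute bias at least $B\eta/(4L+4)$ at some $\theta\in\Theta_L$ with jumps $\pm B$ and some $f$ with $\|f\|_\infty\le\eta/2$.*

### 2.2 Model descriptions

Fix $0<\alpha\le1/2$ and put $\eta=n^{-\alpha}$. The trend $f$ ranges over any class $\mathcal F$ such that
$$\{f:\|f\|_\infty\le\eta/2\}\ \subset\ \mathcal F\ \subset\ \{f:|f_{i+k}-f_i|\le\eta\sqrt k\ \text{ for all } i \text{ and } k\ge1\}.$$
One choice is the periodic Hölder class, defined by $|f_{i+k}-f_i|\le(k/n)^\alpha$. The smallest choice describes a slightly misspecified change-point model.

The step component ranges over $\theta\in\Theta_L$ with $\max_i|\Delta_i|\le B$, where $2\le L\le n$ and $B\in(0,\infty]$ is fixed. For a fixed $M\ge3$, let $\mathcal P_q$ be the centered noise laws with $\mathrm E|\varepsilon_1|^q\le M^q$. Let $\mathcal N=\{N(0,s):1/2\le s\le2\}$, so that $\mathcal N\subset\mathcal P_8\subset\mathcal P_4$. Define
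$$R_n(L,\mathcal P)=\inf_{\hat\sigma^2}\ \sup\ \{\mathrm E(\hat\sigma^2-\sigma^2)^2\}^{1/2},$$
where the infimum is over all estimators and the supremum is over $\theta$, $f$ and noise laws in $\mathcal P$. The rate of interest is
$$\rho_{n,L}=n^{-1/2}+\eta^2+\frac{\eta^{2/3}n^{-1/6}}{L}=n^{-1/2}+n^{-2\alpha}+\frac{n^{-(1+4\alpha)/6}}{L}.$$

Constants $c,C>0$, including those implicit in $\asymp$, $\gtrsim$ and $O(\cdot)$, may depend on $\alpha$, $M$ and $B$, but not on $n$ or $L$. We assume that $n$ exceeds such a constant.

### 2.3 An equivariant weighted estimator

A jump guarantees that the edges near it carry no jump. We therefore weight $D_i^2/2$ by the evidence of a nearby jump. If edge $i$ itself carries a jump, the expected weight is of second order in $f$. This is orthogonality in the sense of Neyman [9]. Such weights are uninformative when the jumps are very weak, so we combine them with a small multiple of $-D_iD_{i+1}$.

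Let $L\ge6$, $m=\lfloor\min\{(L-1)/5,\,1/\eta\}\rfloor$ and $S_j=m^{-1/2}(X_{j+1}+\dots+X_{j+m})$. Define the contrasts
$$\begin{aligned}
G_i&=S_{i+1}-S_{i-1-m}, & G_i'&=S_{i+2}-S_{i-1-m},\\
H_i&=S_{i+1+3m}-S_{i+1+m}, & H_i'&=S_{i+1+4m}-S_{i+1+2m}.
\end{aligned}$$
With $M'=2M+3$, let $\psi(y)$ be the projection of $y$ onto $[-M',M']$ and let $\omega(y)=\min\{1,(M'+1-|y|)_+\}$. The weights are
$$U_i=\omega(G_i'),\qquad V_i=\omega(G_i)\psi(H_i)\psi(H_i'),$$
in which $\omega$ suppresses large jumps. Let $\hat\sigma^2_\lambda$ be the projection onto $[0,M^2]$ of
$$\frac{\sum_i\big(-\lambda U_iD_iD_{i+1}+V_iD_i^2/2\big)}{\sum_i(\lambda U_i+V_i)},$$
or zero if the denominator is not positive. It is equivariant and takes $O(n)$ operations.

**Theorem 2.1.** *Let $L\ge6$ and $B=\infty$. For a suitable $C_0=C_0(M)$ and $\lambda=m(n\eta^2)^{-1/3}+C_0\eta^2m^2$,*
$$\{\mathrm E(\hat\sigma_\lambda^2-\sigma^2)^2\}^{1/2}\le C\rho_{n,L}$$
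*for all $\theta\in\Theta_L$, all $f\in\mathcal F$ and all noise laws in $\mathcal P_4$.*

### 2.4 Minimax risk

**Theorem 2.2.** *For every $2\le L\le n$ and $B\in(0,\infty]$,*
$$R_n(L,\mathcal N)\ge c\rho_{n,L}.$$
*If $B<\infty$, then $R_n(L,\mathcal P_4)\le C\rho_{n,L}$ for every $L\ge3$, and $R_n(2,\mathcal N)\le C\rho_{n,2}$.*

**Corollary 2.1.** *Let $L=L_n\ge6$, or let $L_n\ge3$ and $B<\infty$. Then $R_n(L,\mathcal P_4)\asymp\rho_{n,L}$. The root-$n$ rate is attainable if and only if $\alpha\ge1/4$ and $L\gtrsim n^{(1-2\alpha)/3}$.*

By Proposition 2.1, estimators in $\mathcal Q_L$ need the stronger condition $L\gtrsim n^{(1-2\alpha)/2}$, even for bounded jumps. For $\alpha<1/2$, our least favorable means satisfy $n^{-1}\sum_i\Delta_i^2\to0$. The obstruction thus occurs in the regime of small total variation, where the least squares estimator of [4] is asymptotically minimax in $\mathcal Q_L$.

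The restriction to Gaussian noise at $L=2$ cannot simply be dropped.

**Theorem 2.3.** *Let $B<\infty$ and $1/4\le\alpha\le1/2$. Then*
$$R_n(2,\mathcal P_8)\asymp\eta^{4/5}n^{-1/10}=n^{-(1+8\alpha)/10}.$$
*The lower bound uses only noise that is the sum of a Gaussian variable and an independent bounded symmetric variable.*

When $L\ge3$, the fourth-order statistic $\sum_iD_i^2D_{i+2}^2$ exposes the overshoots. When $L=2$, the unknown kurtosis can absorb the leading discrepancy in the fourth moments, and statistics of order six are needed. Table 1 compares the rates.

**Table 1.** Rates for $\alpha=1/4$, fixed $L$ and bounded jumps.

| Setting | Worst-case error |
|---|---|
| Trend alone, or jumps alone | $n^{-1/2}$ |
| Both, with $L\ge3$ or Gaussian noise | $n^{-1/3}$ |
| Both, with $L=2$ and noise in $\mathcal P_8$ | $n^{-3/10}$ |
| Both, with the estimator in $\mathcal Q_L$ | at least $n^{-1/4}$ |

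## 3 Discussion

With segments of bounded minimal length, root-$n$ estimation in the model of [4] tolerates perturbations of size $n^{-1/2}$, for bounded jumps and under the stated moment conditions. It tolerates no larger power of $n$, whatever the estimator. Longer segments increase the tolerance by the amount given in Corollary 2.1.

Several questions remain. Our estimators use $\alpha$, $L$ and $M$, and we have not studied adaptation or sharp constants. For $L\le5$ we assume bounded jumps, and our minimum distance estimators are meant to establish rates rather than for practical use. The exact rate for $L=2$ with an unknown noise law is open when $\alpha<1/4$ or when only four moments are bounded.

## Appendix A: Proofs of Proposition 2.1 and Theorem 2.1

**Proof of Proposition 2.1.** Write the estimator as $X^\top AX$, where
$$(Ax)_i=\frac1n\Big\{x_i-\frac12\sum_kc_k(x_{i+k}+x_{i-k})\Big\}.$$
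Its bias is $2f^\top A\theta+f^\top Af$. For one of the choices $f=\pm(\eta/2)\operatorname{sign}(A\theta)$, this has absolute value at least $\eta\|A\theta\|_1$. Let $\theta$ alternate between $0$ and $B$ on $2\lfloor n/(2L+2)\rfloor$ segments of length at least $L+1$. At the last site of each segment, $|(A\theta)_i|=B/(2n)$. Hence $\|A\theta\|_1\ge B/(4L+4)$. ∎

We prepare for Theorem 2.1 with two lemmas. Jumps are at least $5m+1$ apart, $\eta m\le1$, and $m^2\le n$. Put
$$x_j=\min(\sqrt m|\Delta_j|,1),\qquad b=\frac mn\sum_jx_j^2 .$$
There are at most $n/m$ jumps, so $(m/n)\sum_jx_j\le\sqrt b$.

Each contrast is the sum of a step part, a trend part and a noise part. Its two blocks have lag at most $4m$, so the trend part is at most $2\eta m\le2$ in absolute value. All noise parts have the law of a symmetric variable $\nu$ with $\mathrm P(|\nu|\le2M)\ge1/2$ and $\mathrm E\nu^4\le C$. Set $\bar\psi(y)=\mathrm E\psi(y+\nu)$ and $\bar\omega(y)=\mathrm E\omega(y+\nu)$. Then $\bar\psi$ is odd, nondecreasing and 1-Lipschitz, and
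$$\begin{gathered}
\tfrac12\min(|y|,1)\le|\bar\psi(y)|\le C\min(|y|,1),\\
\bar\omega(y)\ge\tfrac12\ \text{ for }|y|\le2,\qquad \bar\omega(y)\le C(1+|y|)^{-4}.
\end{gathered}\tag{A.1}$$
Before projection, the estimation error is $\hat Z/\hat N$, where
$$\hat N=\frac1n\sum_i(\lambda U_i+V_i),\qquad 
\hat Z=\frac1n\sum_i\big\{\lambda U_i(-D_iD_{i+1}-\sigma^2)+V_i(D_i^2/2-\sigma^2)\big\}.$$

**Lemma A.1.** *If $C_0$ is large enough, then*
$$\mathrm E\hat N\ge c(\lambda+b),\qquad |\mathrm E\hat Z|\le C\eta^2(\lambda+b)+C\lambda\eta m^{-3/2}\sqrt b .$$

**Proof.** The contrast $G_i'$ spans $2m+2$ edges. The proportion of indices for which these include a jump is at most $(2m+2)/(5m+1)\le2/3$. Hence $n^{-1}\sum_i\mathrm EU_i\ge1/6$.

The contrasts $G_i,H_i,H_i'$ use disjoint sites, so
$$\mathrm EV_i=\bar\omega(\mathrm EG_i)\,\bar\psi(\mathrm EH_i)\,\bar\psi(\mathrm EH_i').$$
Let $y_i,y_i'$ be the step parts of $H_i,H_i'$. Together these contrasts span the edges $i+m+2,\dots,i+5m$, which include at most one jump $j$. Both $y_i$ and $y_i'$ lie between $0$ and $\sqrt m\Delta_j$, and both vanish if there is no jump. Each jump is spanned for at most $4m$ indices $i$. By (A.1),
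$$\frac1n\sum_i|\mathrm EV_i|\le C(b+\eta^2m^2)\tag{A.2}$$
and
$$\frac1n\sum_i\mathrm EV_i\ge\frac1n\sum_i\bar\omega(\mathrm EG_i)\bar\psi(y_i)\bar\psi(y_i')-C\eta m\sqrt b-C\eta^2m^2 .$$

Every term of the sum on the right is nonnegative. Suppose that $j=i+1+3m+k$ is a jump, with $0\le k\le\lfloor m/2\rfloor$. Then $|y_i|,|y_i'|\ge\sqrt m|\Delta_j|/2$. The edges $i-m,\dots,i+m$ spanned by $G_i$ are within $5m$ of $j$ and carry no jump. So the $i$th term is at least $x_j^2/16$. Each jump gives at least $m/2$ such indices, whence
$$\frac1n\sum_i\mathrm EV_i\ge cb-C\eta^2m^2 .$$
This proves the first assertion.

Each weight is independent of the factor it multiplies, so
$$\mathrm E\hat Z=\frac1n\sum_i\big(-\lambda\delta_i\delta_{i+1}\mathrm EU_i+\delta_i^2\,\mathrm EV_i/2\big).$$
If neither $i$ nor $i+1$ is a jump, then $|\delta_i\delta_{i+1}|\le\eta^2$. If $j\in\{i,i+1\}$ is a jump, then $|\delta_i\delta_{i+1}|\le\eta^2+\eta|\Delta_j|$. The step part of $G_i'$ is then $\sqrt m\Delta_j$, so $|\Delta_j|\mathrm EU_i\le Cm^{-1/2}x_j$. The terms in $U_i$ therefore contribute at most $C\lambda(\eta^2+\eta m^{-3/2}\sqrt b)$.

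By (A.2), the terms in $V_i$ with $\Delta_i=0$ contribute at most $C\eta^2(b+\eta^2m^2)$. If $\Delta_i\ne0$, then $y_i=y_i'=0$, and
$$\delta_i^2|\mathrm EV_i|\le C(\eta^2+\Delta_i^2)(1+\sqrt m|\Delta_i|)^{-4}\eta^2m^2\le C\eta^2(\eta^2m^2+mx_i^2).$$
These terms obey the same bound. Finally, $\eta^2m^2\le C\lambda$. ∎

**Lemma A.2.** *We have $\operatorname{Var}\hat Z\le C(1+\lambda)^2/n$ and $\mathrm E(\hat N-\mathrm E\hat N)^4\le C(1+\lambda)^4m^2/n^2$.*

**Proof.** Each summand depends on an arc of at most $6m+2$ sites, and the weights are bounded. Only $O(n^2m^2)$ quadruples contribute to the fourth central moment of $n\hat N$, which gives the second bound.

For the first, consider either sum in $n\hat Z$, without the factor $\lambda$, and write it as $\sum_iW_iZ_i$. Here $Z_i$ depends on a set $A_i$ of two or three consecutive sites, and the weight $W_i$ does not depend on those sites. We split the sum into three parts, each of variance $O(n)$.

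If $A_i$ spans a jump $j$, then
$$\mathrm EW_i^2Z_i^2\le C(1+\Delta_j^4)(1+\sqrt m|\Delta_j|)^{-4}\le C .$$
Each such term is independent of all but $O(1)$ others of its kind. This handles the first part.

For the remaining indices, $|\mathrm EZ_i|\le\eta^2$ and $\mathrm EZ_i^2\le C$. The second part, $\sum W_i\mathrm EZ_i$, has variance $O(nm\eta^4)=O(n)$.

The third part is $\sum W_i\tilde Z_i$, where $\tilde Z_i=Z_i-\mathrm EZ_i$. Pairs with $A_i\cap A_j\ne\emptyset$ contribute $O(n)$. For other pairs, let $W_i^j$ be $W_i$ computed with the errors on $A_j$ set to zero. Integrating over the errors on $A_j$, and then over those on $A_i$, gives
$$\mathrm E[\tilde Z_i\tilde Z_jW_iW_j]=\mathrm E[\tilde Z_i\tilde Z_j(W_i-W_i^j)(W_j-W_j^i)].$$
Since $|W_i-W_i^j|\le Cm^{-1/2}\sum_{a\in A_j}|\varepsilon_a|$, this is $O(1/m)$. For each $i$, it vanishes for all but $O(m)$ indices $j$. ∎

**Proof of Theorem 2.1.** As $m^2/n\le\min(1,\lambda^2)$, the lemmas give
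$$\mathrm P(\hat N<\mathrm E\hat N/2)\le C(1+\lambda^{-4})m^2/n^2\le C(1+\lambda^{-2})/n .$$
On this event the error is at most $M^2$. Otherwise it is at most $2|\hat Z|/\mathrm E\hat N$. Since $\lambda\sqrt b/(\lambda+b)\le\sqrt\lambda$, the root mean squared error is at most
$$C\big\{n^{-1/2}(1+\lambda^{-1})+\eta^2+\eta m^{-3/2}\sqrt\lambda\big\}\le C\big\{n^{-1/2}+\eta^2+\eta^{2/3}n^{-1/6}/m\big\}.$$
If $m\asymp L$, we are done. Otherwise $m\asymp1/\eta$, and the last term is $O(\eta^2)$ because $\eta\ge n^{-1/2}$. ∎

## Appendix B: Proof of the lower bound in Theorem 2.2

We use Le Cam's two-point bound. If two priors are supported on models with variances $s_0$ and $s_1$, and the resulting laws of $X$ have total variation distance at most $1/2$, then the minimax root mean squared error is at least $|s_0-s_1|/3$. Moment matching and Hermite expansions are standard ways to compare such laws [1, 13].

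A prior made of independent blocks is unsuitable here, since the edges next to a block boundary would be known to carry no jump. We use stationary priors and compare them with the following lemma. For an arc $I$, let $I^+$ and $I^{++}$ be the sets of sites within distance $\ell$ and $2\ell$ of $I$.

**Lemma B.1.** *Let $n\ge10\ell$, and let $\xi_a$, $a\in[n]$, be i.i.d. with finitely many values. For $u\in[0,1]^n$, suppose that, given $\xi$, the $X_i$ are independent and normal. Suppose that the mean and positive variance of $X_i$ are smooth in $u$ and depend only on the $(\xi_a,u_a)$ with $a$ within distance $\ell$ of $i$.*

*For an arc $I$ of at most $2\ell$ sites, set $u_a=s$ on $I$, fix the other coordinates of $u$, and condition on $(\xi_a)_{a\notin I^+}$. If the Fisher information about $s$ in $(X_i)_{i\in I^{++}}$ is always at most $\mathcal I$, then the laws of $X$ at $u\equiv0$ and $u\equiv1$ have total variation distance at most $2\sqrt{n\mathcal I/\ell}$.*

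**Proof.** Divide the circle into $N$ arcs with lengths in $[\ell,2\ell]$, where $5$ divides $N$. Move $u$ from $0$ to $1$ in five stages, treating every fifth arc in each stage.

In a given stage, reveal $\xi$ outside the sets $I^+$ of the arcs being treated. These arcs are separated by at least $4\ell$ sites. Conditionally, the vectors $(X_i)_{i\in I^{++}}$ and the remaining observations are independent, and the law of the latter does not involve $s$. The information in this enlarged experiment is thus at most $N\mathcal I/5$.

For a density $P_s$, the integral $\int|\partial_sP_s|$ is at most the square root of the information. Each stage therefore costs at most $\frac12\sqrt{N\mathcal I/5}$ in total variation, and $N\le n/\ell$. ∎

**The first two terms.** Take $\theta=0$. The bound $cn^{-1/2}$ is the usual parametric one.

The bound $c\eta^2$ is the argument of [13, Section 6.2], which we recall. Let $f_i=c\eta g_i$, where the $g_i$ are i.i.d., bounded, and have the first $q$ moments of $N(0,1)$. Add $N(0,1)$ noise, and compare with $f=0$ and $N(0,1+c^2\eta^2)$ noise. The Hermite expansions of the two marginal densities agree through order $q$. Their squared Hellinger distance is thus $O(\eta^{2q+2})$, which is $o(1/n)$ for large $q$.

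**The third term.** Put $d=(n\eta^2)^{-1/6}$, so that this term equals $\eta d/L$. We may assume it is at least $\max(n^{-1/2},\eta^2)$. Then
$$Ld^2\le1,\qquad\eta\le d,\qquad L\le n^{1/3}.$$

Let $\xi_a=(b_a,s_a,r_a)$ have independent components, where $b_a$ is Bernoulli with mean $1/(2L)$ and $s_a,r_a$ are random signs. Call $a$ *marked* if $b_a=1$ and $b_{a+1}=\dots=b_{a+2L}=0$. This has probability $p\in[1/(8L),1/(2L)]$, and marked sites are more than $2L$ apart.

For a small constant $c_0$, put $h_*=c_0d$ and $h_a=h_*+c_0\eta u_a\le2h_*$. With $\mathbf e_a$ the coordinate vectors, give $X$ the conditional mean vector and variances
$$\mu=\sum_{a\text{ marked}}\Big\{s_ah_*\big(\mathbf e_a+2\cdot\mathbf 1_{[a+1,a+L]}\big)+r_ah_a\mathbf e_a\Big\},\qquad v_a=1-p(h_a^2-h_*^2)\in[\tfrac12,1].$$

At $u\equiv0$, the mean consists of plateaus of height $\pm2h_*$ and length $L$ or $L+1$, separated by at least $L$ zeros. It lies in $\Theta_L$, and its jumps are at most $B$ if $c_0$ is small. Passing to $u\equiv1$ adds a trend with $\|f\|_\infty\le c_0\eta$ and lowers the noise variance by at least
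$$2ph_*c_0\eta\ge c_0^2\eta d/(4L).\tag{B.1}$$

We apply Lemma B.1 with $\ell=2L$. Fix $I$, let $h$ be the common value of $h_a$ on $I$, and let $P$ be the conditional density of $(X_i)_{i\in I^{++}}$. For $a\in I$, define $P_a$ in the same way, except that $a$ is conditioned to be marked and $r_a$ is made uniform on $[-1,1]$. Each $a\in I$ is still marked with probability $p$ under the conditioning of the lemma. We use the identity
$$\frac{\mathrm d}{\mathrm dh}\,\frac{g(x+h)+g(x-h)}2=\frac h2\int_{-1}^1g''(x-hr)\,\mathrm dr,$$
the heat equation, and $\mathrm dv_a/\mathrm dh=-2ph$. They yield
$$\partial_hP=ph\sum_{a\in I}\partial_{x_a}^2(P_a-P).\tag{B.2}$$

The densities $P_a$ and $P$ have the same mean. Indeed, a summand of $\mu$ indexed within $2L$ of $a$ has unrevealed signs, so it has mean zero under both. Every other summand is independent of the marking of $a$.

Subtract this common mean and divide each coordinate by $\sqrt{v_i}$. This multiplies the operators in (B.2) by a common factor of at most $2$. Both densities become mixtures of $\varphi(x-\mu)$, where $\varphi$ is the standard normal density in at most $12L$ dimensions and
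$$\|\mu\|^2\le\varrho:=CLh_*^2\le1$$
for small $c_0$. Jensen's inequality gives $P\ge e^{-1/2}\varphi$.

Let $\mathsf H_\beta$ be the orthonormal Hermite polynomials. They satisfy
$$\frac{\varphi(x-\mu)}{\varphi(x)}=\sum_\beta\frac{\mu^\beta}{\sqrt{\beta!}}\mathsf H_\beta(x),\qquad
\partial_{x_a}^2(\varphi\mathsf H_\beta)=\sqrt{(\beta_a+1)(\beta_a+2)}\ \varphi\mathsf H_{\beta+2\mathbf e_a}.$$
Write $P_a-P=\varphi\sum_\beta g_{a,\beta}\mathsf H_\beta$. The coefficients vanish for $|\beta|\le1$, and $\sum_{|\beta|=k}g_{a,\beta}^2\le4\varrho^k/k!$. By the Cauchy–Schwarz inequality and $\sum_a\beta_a(\beta_a-1)\le|\beta|^2$,
$$\begin{aligned}
\int\frac{\{\sum_{a\in I}\partial_{x_a}^2(P_a-P)\}^2}{\varphi}
&=\sum_\beta\Big(\sum_{a\in I:\,\beta_a\ge2}\sqrt{\beta_a(\beta_a-1)}\,g_{a,\beta-2\mathbf e_a}\Big)^2\\
&\le4|I|\sum_{k\ge2}\frac{(k+2)^2\varrho^k}{k!}\le CL\varrho^2 .
\end{aligned}$$
Thus we may take
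$$\mathcal I=C(c_0\eta)^2p^2h_*^2L\varrho^2\le Cc_0^2\eta^2Lh_*^6=Cc_0^8L/n .$$
Lemma B.1 bounds the total variation distance by $Cc_0^4$, which is at most $1/2$ for small $c_0$. The lower bound follows from (B.1). ∎

## Appendix C: Proofs of the upper bounds in Theorems 2.2 and 2.3

Here $B<\infty$, so the $\delta_i$ are bounded. By Theorem 2.1, only $L\le5$ remains. We write $\langle\cdot\rangle$ for the average over cyclic shifts; for example, $\langle\delta_0\delta_2^2\rangle=n^{-1}\sum_i\delta_i\delta_{i+2}^2$. Put $w=\langle\delta_0^2\rangle$. For $1\le k<L$, one of $|\delta_i|$ and $|\delta_{i+k}|$ is at most $\eta$, so
$$\langle|\delta_0\delta_k|\rangle\le2\eta\sqrt w,\qquad\langle\delta_0^2\delta_k^2\rangle\le2\eta^2w.\tag{C.1}$$

We reduce estimation to a modulus of continuity, in the spirit of [3]. In each case below, $T$ is a vector of cyclic averages with $\mathrm E\|T-\mathrm ET\|^2\le C/n$. Choose finitely many models whose values of $\mathrm ET$ form an $n^{-1/2}$-net of all possible values. Report the variance of the one closest to $T$. The fitted and true values of $\mathrm ET$ then differ by at most
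$$\tau=2\|T-\mathrm ET\|+n^{-1/2},\qquad\text{and}\qquad\mathrm E\tau^2\le C/n .$$

Consider, therefore, two models whose values of $\mathrm ET$ differ by at most $\tau\ge n^{-1/2}$. Mark one by primes, so that $w\ge w'$, and put $t=\sigma^2-\sigma'^2$. By Jensen's inequality it suffices to prove
$$|t|\le C(\tau+\eta^2+\eta^{2/3}\tau^{1/3})\tag{C.2}$$
for Theorem 2.2, and $|t|\le C(\tau+\eta^{4/5}\tau^{1/5})$ for Theorem 2.3. We may assume $\tau\le1$. The vector $T$ always includes $\langle D_0D_1\rangle$, whose mean is $\langle\delta_0\delta_1\rangle-\sigma^2$. Hence
$$|t|\le\tau+4\eta\sqrt w.\tag{C.3}$$

**The case $3\le L\le5$.** Take $T=(\langle D_0D_1\rangle,\langle D_0^2\rangle,\langle D_0^2D_2^2\rangle)$. Since $D_0$ and $D_2$ are independent, four moments suffice to bound its variance. We have
$$\mathrm E\langle D_0^2\rangle=2\sigma^2+w,\qquad 
\mathrm E\langle D_0^2D_2^2\rangle=(2\sigma^2+w)^2-w^2+\langle\delta_0^2\delta_2^2\rangle .$$
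By (C.1), $w^2-w'^2\le C\tau+2\eta^2w$. Also $2|t|\le\tau+w-w'$. As $w$ is bounded,
$$|t|\le C(\eta^2+\tau/w).\tag{C.4}$$
Since $\min(\eta\sqrt w,\tau/w)\le\eta^{2/3}\tau^{1/3}$, (C.3) and (C.4) give (C.2).

**A moment identity for $L=2$.** Let $\mathcal V$ be the polynomials in $\delta_0,\dots,\delta_3$ of degree at most two in each variable. Let $T$ list $\langle P(D)\rangle$ for all monomials $P\in\mathcal V$. Each error occurs to a power of at most four, so eight moments suffice to bound the variance of $T$.

Put $\partial_i=\partial/\partial\delta_i$ and $\mathcal D_r=\sum_{i\in\mathbb Z}(\partial_i-\partial_{i+1})^r/r!$. On $\mathcal V$,
$$\mathcal D_2=\sum_i(\partial_i^2-\partial_i\partial_{i+1}),\qquad
\mathcal D_3=\frac12\sum_i(\partial_i\partial_{i+1}^2-\partial_i^2\partial_{i+1}),\qquad
\mathcal D_4=\frac14\sum_i\partial_i^2\partial_{i+1}^2 .$$
If $k_r$ are the noise cumulants, Taylor's formula gives $\mathrm EP(D)=(e^{\mathcal K}P)(\delta)$, where $\mathcal K=\sum_{r=2}^4k_r\mathcal D_r$. Put $u=k_3-k_3'$ and $v=k_4-k_4'$. Comparing the two models on the polynomial $e^{-\mathcal K'}P$, whose coefficients are bounded, gives
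$$\langle P\rangle'=\big\langle e^{t\mathcal D_2+u\mathcal D_3+v\mathcal D_4}P\big\rangle+O(\tau).\tag{C.5}$$

**Gaussian noise.** Here $u=v=0$. Let $q=\langle(\delta_0-\delta_1)^2\rangle$ and $P=\delta_0^2\delta_1^2$. Then (C.5) gives $q'=q+6t+O(\tau)$ and
$$\langle P\rangle'-\langle P\rangle=2tq+6t^2+O(\tau)=t(q+q')+O(\tau).$$
If $w\ge16\eta^2$, then $q\ge2w-4\eta\sqrt w\ge w$, and (C.1) yields (C.4). If $w<16\eta^2$, then (C.3) suffices. This proves (C.2) and completes the proof of Theorem 2.2. ∎

**Noise in $\mathcal P_8$.** Now $\alpha\ge1/4$, so $\eta^2\le\tau$. Put $z=\eta\sqrt w$. By (C.1), a monomial containing an adjacent pair $\delta_i\delta_{i+1}$ has average $O(z)$ in either model. Apply (C.5) in turn to $\delta_0\delta_1$, $\delta_0^2\delta_1$ and $\delta_0^2\delta_1^2$. Since $\mathcal D_2$, $\mathcal D_3$ and $\mathcal D_4$ respectively map them to $-1$, $-1$ and $1$,
$$|t|+|u|+|v|\le C(z+\tau).\tag{C.6}$$
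All terms of second or higher order in $(t,u,v)$ in (C.5) are therefore $O(\tau)$.

If $P$ is divisible by a product of two adjacent pairs, then $\langle P\rangle$ and $\langle P\rangle'$ are $O(\eta^2)$. Hence
$$t\langle\mathcal D_2P\rangle+u\langle\mathcal D_3P\rangle+v\langle\mathcal D_4P\rangle=O(\tau).$$
On the left we may discard monomials containing an adjacent pair, at a cost $O(z(z+\tau))=O(\tau)$. Also $\langle\delta_0\rangle=0$. Write
$$c_k=\langle\delta_0\delta_k\rangle,\quad a_k=\langle\delta_0\delta_k^2\rangle,\quad b_k=\langle\delta_0^2\delta_k\rangle,\quad r_k=\langle\delta_0^2\delta_k^2\rangle .$$
We obtain eight expressions, each of which is $O(\tau)$:

| $P$ | Expression |
|---|---|
| $\delta_0^2\delta_1^2$ | $E_1=4tw+v$ |
| $\delta_0\delta_1^2\delta_2$ | $E_2=2tc_2$ |
| $\delta_0\delta_1\delta_2\delta_3$ | $E_3=-tc_3$ |
| $\delta_0^2\delta_1^2\delta_2$ | $E_4=2tb_2+u(2c_2-w)$ |
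| $\delta_0\delta_1^2\delta_2^2$ | $E_5=2ta_2+u(w-2c_2)$ |
| $\delta_0\delta_2^2\delta_3^2$ | $E_6=2t(a_2+a_3)+2u(c_2-c_3)$ |
| $\delta_0^2\delta_1^2\delta_2^2$ | $E_7=2tr_2+2u(a_2-b_2)+2vw$ |
| $\delta_0^2\delta_1^2\delta_3^2$ | $E_8=2t(r_2+r_3)+2u(a_3-a_2)+vw$ |

Expanding shows that
$$t^2(E_8-E_7+wE_1)-tu(E_4-3E_5+E_6)+u^2(5E_2+2E_3)=t\,(2t^2r_3+4t^2w^2+4u^2w).$$
All three terms in the last bracket are nonnegative. With (C.6), this gives
$$|t|^3w^2\le C\tau(z+\tau)^2 .$$
If $z\le\tau$, then $|t|\le C\tau$. Otherwise $|t|^3w\le C\tau\eta^2$ and $t^2\le C\eta^2w$, so $|t|^5\le C\tau\eta^4$. This proves the upper bound in Theorem 2.3. ∎

## Appendix D: Proof of the lower bound in Theorem 2.3

We construct a perturbation of the mean whose first-order effect on all moments up to order five is canceled by a change of the noise law. We first work on $\mathbb Z$.

A *plateau* is an interval $Q=(e,e']$ with $4\le e'-e\le9$, and its *ends* are $e$ and $e'$. Two plateaus *conflict* if an end of one differs by exactly one from an end of the other. Attach an amplitude $c_Q$ to each plateau and a variable $\zeta_b$ to each site, all i.i.d. uniform on $\{0,\pm1,\pm2\}$.

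Following Matérn's thinning rule [7], put $\tilde c_Q=c_Q$ if all plateaus in conflict with $Q$ have amplitude zero, and $\tilde c_Q=0$ otherwise. The process
$$\vartheta=\sum_Q\tilde c_Q\mathbf 1_Q$$
is bounded, stationary and finitely dependent. It never jumps at two adjacent edges.

A *field* is a random vector supported on a fixed finite set and determined by finitely many of the $c_Q$ and $\zeta_b$. Expansions in $z=(z_b)$ below are formal power series.

**Lemma D.1.** *There are odd functions $\chi_1,\chi_3$ with $\mathrm E\zeta_0\chi_1(\zeta_0)=1$ and $\mathrm E\zeta_0\chi_3(\zeta_0)=0$, a field $\phi$ depending only on the amplitudes, and finitely many constants $\gamma_b$, such that*
$$\Psi=\phi-\chi_1(\zeta_0)\mathbf e_0-\sum_b\gamma_b\chi_3(\zeta_b)\mathbf e_b$$
*satisfies $\mathrm E[(z\cdot\Psi)e^{z\cdot(\vartheta+\zeta)}]=O(|z|^6)$.*

**Proof.** For $0\le k\le3$, define $\chi_k$ on the five possible values by
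$$\mathrm E\chi_k(\zeta_0)e^{y\zeta_0}=y^k+O(y^5).$$
This is a nonsingular Vandermonde system. By uniqueness, $\chi_k$ has the parity of $k$.

Let $\mathcal G$ be the linear space of polynomials that agree through degree five with
$$\Lambda_\phi(z)=\mathrm E[(z\cdot\phi)e^{z\cdot\vartheta}]\big/\mathrm Ee^{z\cdot\vartheta}$$
for some field $\phi$ depending only on the amplitudes. The corresponding ratios for $\chi_1(\zeta_0)\mathbf e_0$ and $\chi_3(\zeta_b)\mathbf e_b$, with $\zeta$ in place of $\vartheta$, are $z_0^2-z_0^4$ and $z_b^4$ through degree five. Since $\vartheta$ and $\zeta$ are independent, it suffices to show that
$$z_0^2\in\mathcal G^+:=\mathcal G+\operatorname{span}\{z_b^4:b\in\mathbb Z\}.$$

*Step 1: basic fields.* Put $y_Q=\sum_{b\in Q}z_b$. Let $\mathcal S$ be a finite conflict-free family of plateaus. Let $\mathcal T$ be a finite family containing $\mathcal S$ and all plateaus in conflict with a member of $\mathcal S$. Let $\Omega$ be the event that the amplitudes in $\mathcal T\setminus\mathcal S$ vanish. On $\Omega$,
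$$\vartheta=\sum_{Q\in\mathcal S}c_Q\mathbf 1_Q+\vartheta^{\mathcal T},$$
where $\vartheta^{\mathcal T}$ is computed with all amplitudes in $\mathcal T$ set to zero. For $\phi=\mathbf e_b\mathbf 1_\Omega\prod_{Q\in\mathcal S}\chi_{k_Q}(c_Q)/\mathrm P(\Omega)$, we get
$$\Lambda_\phi(z)=z_b\prod_{Q\in\mathcal S}\big\{y_Q^{k_Q}+O(y_Q^5)\big\}\cdot\frac{\mathrm Ee^{z\cdot\vartheta^{\mathcal T}}}{\mathrm Ee^{z\cdot\vartheta}}.\tag{D.1}$$
Thinning does not depend on the signs of the amplitudes, which are independent and symmetric. The last ratio is therefore $1+\sum_Q\beta_Qy_Q^2+O(|z|^4)$, with finitely many nonzero $\beta_Q$ depending only on $\mathcal T$.

Taking $\sum k_Q=3$ shows that $\mathcal G$ contains every product of a linear form in $z$ and a cubic form in $(y_Q)_{Q\in\mathcal S}$.

Next apply (D.1) to $\mathcal S=\{(-1,4]\}$ and to $\mathcal S=\{(0,4]\}$, with $b=0$, exponent one and the same $\mathcal T$. Subtracting gives
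$$z_0^2+\sum_Q\beta_Qz_0^2y_Q^2\in\mathcal G .$$
It remains to prove that $z_0^2y_Q^2\in\mathcal G^+$ for each plateau $Q=(e,e']$.

*Step 2: quartic monomials.* Fix $e^*\ge\max(e',0)+2$, and put $p_i=\sum_{i<b\le e^*}z_b$ for $i\le e^*-2$. Call two indices adjacent if they differ by exactly one.

Take a finite set of such indices, no two adjacent. Together with $e^*$, it extends to a finite increasing sequence $(e_j)$ with gaps $2$ or $3$ that continues for two terms beyond $e^*$. The plateaus with both ends in this sequence are conflict-free, and
$$\sum_{e_j<b\le e_{j+1}}z_b=y_{(e_j,e_{j+3}]}-y_{(e_{j+1},e_{j+3}]}.$$
The corresponding $p_i$ thus lie in the span of the forms $y_Q$ of a conflict-free family. By Step 1, a monomial $p_ip_jp_kp_l$ lies in $\mathcal G$ whenever deleting one factor leaves no two adjacent indices.

*Step 3: expansion.* The monomials of
$$z_0^2y_Q^2=(p_{-1}-p_0)^2(p_e-p_{e'})^2$$
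are $p_ip_jp_kp_l$ with $i,j\in\{-1,0\}$ and $k,l\in\{e,e'\}$.

Suppose $k\ne l$. Since $e'-e\ge4$, one of them, say $l$, lies outside $[-2,1]$ and is adjacent to none of $i,j,k$. Two of $i,j,k$ are not adjacent, and we delete the third.

Suppose $k=l$. If either $i$ or $j$ is not adjacent to $k$, we delete the other. Otherwise $i=j$, and the monomial is $p_{b-1}^2p_b^2$ for some $b$. Every other monomial of $z_b^4=(p_{b-1}-p_b)^4$ is covered by Step 2. Hence $6p_{b-1}^2p_b^2-z_b^4\in\mathcal G$, and the proof is complete. ∎

**Proof of the lower bound.** Put $\Xi=\vartheta+\zeta$. Let $\xi_a$ consist of $\zeta_a$ and the amplitudes of the plateaus with left end $a$, and let $\Psi^{(a)}$ and $\phi^{(a)}$ be the translates by $a$ of the fields in Lemma D.1. Choose $\ell_0$ so that $\Xi_a$ and $\Psi^{(a)}$ depend only on $\xi$ in $[a-\ell_0,a+\ell_0]$, and $\Psi^{(a)}$ is supported there. Set $\ell=9\ell_0$.

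Through degree five, the coefficients of $\mathrm E[(z\cdot\Psi^{(a)})e^{z\cdot\Xi}]/\mathrm Ee^{z\cdot\Xi}$ are determined by joint cumulants of one coordinate of $\Psi^{(a)}$ and at most four coordinates of $\Xi$. Such a cumulant vanishes if its arguments split into two independent groups. If their dependence intervals admit no such split, they all lie in $[a-\ell,a+\ell]$. Conditioning on variables outside this interval thus changes none of these coefficients. By Lemma D.1, under any such conditioning,
$$\mathrm E\big[\Psi^{(a)}\cdot\nabla P(\Xi)\big]=0\quad\text{for every polynomial }P\text{ of degree at most five.}\tag{D.2}$$

The construction is local, so it transfers to the circle for large $n$. For a small $c_0$, put $h=c_0(n\eta^2)^{-1/10}\le c_0$ and
$$X=h\,\Xi+c_0\eta\sum_au_a\Psi^{(a)}+Z,$$
where $Z$ is an independent standard normal vector.

At $u\equiv0$, take $\theta=h\vartheta$, $f=0$ and $\varepsilon_b=Z_b+h\zeta_b$. At $u\equiv1$, take the same $\theta$, with
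$$f=c_0\eta\sum_a\phi^{(a)},\qquad\varepsilon_b=Z_b+h\zeta_b-c_0\eta\Big\{\chi_1(\zeta_b)+\Big(\sum_j\gamma_j\Big)\chi_3(\zeta_b)\Big\}.$$
In both cases the errors are i.i.d., symmetric and independent of $(\theta,f)$. For small $c_0$, their laws lie in $\mathcal P_8$, the jumps are at most $B$, and $\|f\|_\infty\le\eta/2$. Since $\eta/h\to0$, the two noise variances differ by
$$2c_0\eta h+O(\eta^2)\ge c_0^2\eta^{4/5}n^{-1/10}.\tag{D.3}$$

We apply Lemma B.1. The conditional density on $I^{++}$ is $P_s(x)=\mathrm E\varphi(x-\mu)$, in bounded dimension, with $\mu=h\Xi+O(\eta)$. Its derivative is
$$\partial_sP_s(x)=c_0\eta\sum_{a\in I}\mathrm E\big[\Psi^{(a)}\cdot\nabla_\mu\varphi(x-\mu)\big].$$
Replace $\mu$ by $h\Xi$, and then replace the gradient by its Taylor polynomial of degree four at $\mu=0$. This is the gradient of a polynomial of degree five, so it contributes zero by (D.2). The two remainders give
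$$|\partial_sP_s(x)|\le Cc_0\eta(\eta+h^5)e^{C\|x\|}\varphi(x).$$
Also $P_s(x)\ge e^{-C-C\|x\|}\varphi(x)$. Because $\alpha\ge1/4$, we may take
$$\mathcal I=Cc_0^2(\eta^4+\eta^2h^{10})\le Cc_0^2/n .$$
For small $c_0$, Lemma B.1 bounds the total variation distance by $1/2$. The two-point bound and (D.3) complete the proof. ∎

## References

[1] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

[2] Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* **50**. arXiv:2112.15003.

[3] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**.

[4] Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* **17**. arXiv:2108.09431.

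[5] Levine, M. and Tecuapetla-Gómez, I. (2019). Autocovariance function estimation via difference schemes for a semiparametric change-point model with $m$-dependent errors. arXiv:1905.04578.

[6] Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

[7] Matérn, B. (1960). *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut **49**.

[8] Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**.

[9] Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*.

[10] Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**.

[11] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**. arXiv:1902.10822.

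[12] Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Stat.* **44**. arXiv:1507.02485.

[13] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.
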